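\documentclass[10pt,a4paper]{article}

\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[top=1.3in, bottom=1.3in, left=1.1in, right=1.1in]{geometry}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newcommand{\Ind}{\mathbf 1}
\newcommand{\Xn}{\mathbb X_n}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\Gn}{\mathbb G_n}
\newcommand{\bu}{\mathbf u}
\newcommand{\be}{\mathbf e}

\begin{document}
\title{Minimum Hellinger Distance Posteriors without Smoothness:\\ A Bernstein-von Mises Theorem on the Largest Possible Neighborhoods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A posterior over densities yields a posterior for the parameter of a model when each density is sent to its minimum Hellinger distance parameter. Wu and Hooker gave a Bernstein-von Mises theorem for this method under random histogram priors, for a fixed density on $[0,1]$ that is bounded away from zero and H\"older of order greater than $1/2$. We add to the histogram a random number of bins derived from the model. The theorem then holds in total variation, on any sample space, with no smoothness of the density and no bounds on the density or the score. It also holds uniformly over all densities within Hellinger distance $o(\rho_n)$ of a point of the model. Here $\rho_n$ is an explicit function of the tail of the score, and its order always lies between $n^{-1/3}$ and $n^{-1/4}$. We show that on atomless sample spaces this radius is exact for every model considered: no estimator, Bayesian or not, has a common limit law over a ball of radius $c\rho_n$, for any $c>0$.
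\end{abstract}

\section{Introduction}

This paper concerns Bayesian inference that is efficient when a parametric model is correct and remains calibrated when it is only nearly correct. We ask which conditions such inference needs, and how far from the model it can be trusted.

Let $\mathscr F=\{f_\theta:\theta\in\Theta\}$ be a parametric family, and let $T(g)$ be the parameter of its member closest to a density $g$ in Hellinger distance. Beran \cite{Beran77} showed that applying $T$ to a kernel density estimate gives an estimator that is efficient and resists outliers. Wu and Hooker \cite{WH18} proposed two Bayesian versions. The estimator MHB applies $T$ to the mean of a nonparametric posterior for $g$, and the method BMH reports the posterior law of $T(g)$. Their main result, Theorem 4 of \cite{WH18}, is a Bernstein-von Mises (BvM) theorem for BMH under random histogram priors. It asserts weak convergence at one fixed density on $[0,1]$. That density must be bounded away from zero and $\beta$-H\"older with $\beta>1/2$, and the influence function must be bounded. Boundedness of the score, which no change of variable can produce, already excludes the normal family.

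The argument in \cite{WH18} follows Castillo and Rousseau \cite{CR15}. Rosa \cite{Rosa26} has recently obtained quantitative and bias-corrected BvM theorems for functionals of histograms, again at smooth densities. Other robust posteriors put a disparity or a testing criterion in the place of the parametric likelihood \cite{HV14,WH13,BB20}. In particular, the $\rho$-posterior of Baraud and Birg\'e \cite{BB20} concentrates under Hellinger misspecification, and has a BvM theorem in regular, correctly specified models. In frequentist theory, efficiency that is uniform over Hellinger balls is classical for radii of order $n^{-1/2}$ \cite{Beran80,Beran81,Rieder94}.

We keep the functional $T$, the likelihood and both methods of \cite{WH18}, and we enlarge the prior. Some change of prior is needed, because their fixed-size histogram can fail at $\beta=1/2$ (Section 5). Our only regularity requirement is that $\theta\mapsto f_\theta^{1/2}$ be twice continuously differentiable in quadratic mean, with nonsingular information. Let $\dot\ell_{\theta_0}$ be the score, and define $\lambda_n$ and $\rho_n$ by
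\[
\sqrt n\int(|\dot\ell_{\theta_0}|-\lambda_n)_+^2f_{\theta_0}=\lambda_n,\qquad \rho_n=(\sqrt n\,\lambda_n)^{-1/2}.
\]
Our main result, Theorem \ref{thm:main}, gives the BvM theorem in total variation, with an efficient center, for \emph{every} sequence of data densities at distance $o(\rho_n)$ from $f_{\theta_0}$. The prior depends on neither $\theta_0$ nor the distance. Theorem \ref{thm:lower} shows that no method can replace $o(\rho_n)$ by $c\rho_n$. For example, $\rho_n$ is of order $n^{-1/4}$ for bounded scores and $(n\log n)^{-1/4}$ for a normal mean. We know of no earlier BvM theorem for a robust posterior that is uniform over neighborhoods of this size.

Several ingredients come from earlier work. Clipped scores are due to Huber \cite{Huber64}. Ray and van der Vaart \cite{RV20} build a least favorable direction into a prior, and an exponential Hellinger link between a density and a parameter appears in \cite{WH13}. That convexity makes likelihood methods stable in Hellinger distance is known for maximum likelihood \cite{vdG93,BB18}. Integration by parts under the posterior is the basis of \cite{Rosa26}. The main new step is Lemma \ref{lem:ibp}, in which one integration by parts bounds both the influence of outlying observations and the effect of the boundary of the simplex.

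Section 2 introduces the functional, the prior and its concentration. Section 3 proves the efficiency of MHB and the BvM theorem for BMH. Section 4 treats robustness and the optimality of the radius. Examples and discussion follow in Sections 5 and 6.

\section{Minimum Hellinger Distance Estimates}

The observations $\Xn=(X_1,\ldots,X_n)$ are i.i.d.\ on an arbitrary measurable space $\mathcal X$, with density $g_0$ relative to a probability measure $\mu$. A $\sigma$-finite dominating measure can always be replaced by an equivalent probability measure. The density $g_0$ may depend on $n$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the norm of $L_2(\mu)$, and $h(f,g)=\|\sqrt f-\sqrt g\|$. Capital letters denote distributions, so that $G\psi=\int\psi g$. The empirical distribution is $\Pn$, and $\Gn=\sqrt n(\Pn-G_0)$. Throughout, $L=\log n$, $n$ is large, and the constants $c,C>0$ do not depend on $n$ or $g_0$. We assume the following.

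\begin{description}
\item[A1] $\Theta\subset\mathbb R^p$ is compact, and distinct parameters give distinct distributions.
\item[A2] The family is defined on an open set containing $\Theta$, on which $\theta\mapsto s_\theta=\sqrt{f_\theta}$ is twice continuously differentiable as a map into $L_2(\mu)$. The information $I_\theta=4\int\dot s_\theta\dot s_\theta^\top$ is nonsingular on $\Theta$.
\end{description}

By compactness, $s_\theta$ and $\dot s_\theta$ are Lipschitz on $\Theta$, and $|\theta-\theta'|\le Ch(f_\theta,f_{\theta'})$. Let $T(g)$ be a measurable choice of maximizer of $\int s_\theta\sqrt g$ over $\Theta$. Since $h(f_{T(g)},f_\theta)\le2h(g,f_\theta)$,
\begin{equation}\label{eq:Tlip}
|T(g)-\theta|\le Ch(g,f_\theta),\qquad\theta\in\Theta.
\end{equation}
For a prior $\pi$ on densities, let $g_n^*$ be the posterior mean of $g$. The MHB estimator is $\hat\theta=T(g_n^*)$, and the BMH posterior is $\pi(T(g)\in\cdot\mid\Xn)$. We write $\mathbf P$ for the joint law of the data and a draw from the posterior.

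\subsection{Differentiability and Information}

Call a density $g_\infty$ \emph{regular} if the maximizer $\theta_0=T(g_\infty)$ is unique and interior, and $H=-\int\ddot s_{\theta_0}\sqrt{g_\infty}$ is nonsingular. For interior $\theta_0$ the density $f_{\theta_0}$ is regular, with $4H=I_{\theta_0}$. The first lemma is a form of Theorem 2 in \cite{Beran77}.

\begin{Lemma}\label{lem:T}
Let $g_\infty$ be regular. As a function of $\sqrt g$, the functional $T$ extends to a continuously differentiable map on an $L_2(\mu)$-neighborhood of $\sqrt{g_\infty}$. Its derivative at that point is $\xi\mapsto H^{-1}\int\dot s_{\theta_0}\xi$. Moreover, as $g$ and $g_0$ tend to $g_\infty$ in Hellinger distance,
\begin{equation}\label{eq:Texp}
T(g)-T(g_0)=\{H^{-1}+o(1)\}\int\dot s_{T(g_0)}(\sqrt g-\sqrt{g_0}).
\end{equation}
\end{Lemma}

\begin{proof}
As $\xi\to\sqrt{g_\infty}$, the criterion $\int s_\theta\xi$ converges uniformly in $\theta$. Its maximizers therefore tend to $\theta_0$, and eventually solve $\int\dot s_\theta\xi=0$. The implicit function theorem gives the claims on differentiability. Integrating $\ddot s$ along the segment from $T(g_0)$ to $T(g)$ gives
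\[
0=\int\dot s_{T(g)}\sqrt g=\int\dot s_{T(g_0)}\sqrt g-\{H+o(1)\}\{T(g)-T(g_0)\}.
\]
Since $\int\dot s_{T(g_0)}\sqrt{g_0}=0$, this is (\ref{eq:Texp}).
\end{proof}

To measure the tail of the score, put $\tau_\theta(\lambda)=\|(2|\dot s_\theta|-\lambda s_\theta)_+\|$. This function of $\lambda\ge0$ is continuous, nonincreasing and positive at zero. Hence the equations
\begin{equation}\label{eq:rho}
\sqrt n\,\tau_\theta^2(\lambda_n(\theta))=\lambda_n(\theta),\qquad\rho_n(\theta)=\{\sqrt n\,\lambda_n(\theta)\}^{-1/2}
\end{equation}
define unique positive numbers, and $\tau_\theta(\lambda_n(\theta))=\lambda_n(\theta)\rho_n(\theta)$. No moment condition is needed, because A2 already controls the tail. The reason is the familiar one that the second derivative of a nonnegative function constrains its first derivative.

\begin{Lemma}\label{lem:tail}
(i) We have $\tau_\theta(\lambda)\le C/\lambda$ and $\lambda_1(\theta)\le\lambda_n(\theta)\le Cn^{1/6}$. In particular, $\rho_n(\theta)\ge cn^{-1/3}$.

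(ii) For each $\theta_0$ there is $c>0$ such that $\lambda_n(\theta)\le4\lambda_n(\theta_0)$ whenever $|\theta-\theta_0|\le c\rho_n(\theta_0)$.
\end{Lemma}

\begin{proof}
(i) Let $\be_1,\ldots,\be_p$ be the coordinate vectors. For small $t>0$ we have $0\le s_{\theta\pm t\be_i}=s_\theta\pm t\dot s_{\theta,i}+R_\pm$ with $\|R_\pm\|\le Ct^2$. Thus $\|(t|\dot s_{\theta,i}|-s_\theta)_+\|\le Ct^2$. Take $t=2\sqrt p/\lambda$ and use $|\dot s_\theta|\le\sqrt p\max_i|\dot s_{\theta,i}|$. This gives $\tau_\theta(\lambda)\le C/\lambda$ for large $\lambda$, and the bound is trivial otherwise. By (\ref{eq:rho}), $\lambda_n(\theta)$ is nondecreasing in $n$ and $\lambda_n^3(\theta)\le C\sqrt n$.

(ii) Write $\lambda=\lambda_n(\theta_0)\ge\lambda_1(\theta_0)$ and $\rho=\rho_n(\theta_0)$. We have $|\tau_\theta(\lambda)-\tau_{\theta_0}(\lambda)|\le C(1+\lambda)|\theta-\theta_0|$. For small $c$ it follows that $\tau_\theta(4\lambda)\le\tau_\theta(\lambda)\le2\lambda\rho$. Hence $\sqrt n\,\tau_\theta^2(4\lambda)\le4\lambda$.
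\end{proof}

By (i), $\dot s_\theta=0$ almost everywhere on $\{s_\theta=0\}$. Let $\dot\ell_\theta=2\dot s_\theta/s_\theta$, taken to be zero on that set. Then $F_\theta\dot\ell_\theta=0$ and $\tau_\theta^2(\lambda)=F_\theta(|\dot\ell_\theta|-\lambda)_+^2$. Let $\psi_\theta$ be the clipped score $\dot\ell_\theta\min\{1,\lambda_n(\theta)/|\dot\ell_\theta|\}$ minus its mean under $F_\theta$. Since a variance is at most a second moment,
\begin{equation}\label{eq:clip}
F_\theta\psi_\theta=0,\qquad|\psi_\theta|\le2\lambda_n(\theta),\qquad\|\psi_\theta s_\theta-2\dot s_\theta\|^2\le\lambda_n(\theta)/\sqrt n.
\end{equation}

\subsection{Prior on Density Functions}

Partition $\mathcal X$ into sets $B_1,\ldots,B_K$ of positive measure, where $1\le K=K_n\le n/L$. The \emph{histogram bins} are the densities $\Ind_{B_j}/\mu(B_j)$. Let $\Theta_n\subset\Theta$ be an $n^{-1/2}$-net with $m\le Cn^{p/2}$ points. To each $u\in\Theta_n$ we attach $2p$ \emph{model bins},
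\[
f_u\left(1\pm\frac{\psi_{u,i}}{2\lambda_n(u)}\right),\qquad i=1,\ldots,p.
\]
By (\ref{eq:clip}) these are densities, and their average is $f_u$. Let $\bar\phi>0$ be the average of all $N=K+2pm$ bins. For a density $b$, put $b^\circ=(1-1/n)b+\bar\phi/n$. We will often use the fact that, for densities $b$ and $b'$,
\begin{equation}\label{eq:dom}
b'\ge(1-1/n)b\quad\Longrightarrow\quad h^2(b,b')\le\frac2n\quad\text{and}\quad\prod_{i=1}^nb'(X_i)\ge\frac14\prod_{i=1}^nb(X_i).
\end{equation}

A list $\bu=(u_1,\ldots,u_M)\in\Theta_n^M$, $M\ge1$, selects $d=K+2pM$ bins $\phi_1,\ldots,\phi_d$: the histogram bins and the model bins of its entries, with repetitions allowed. For $\omega$ in the unit simplex $\mathscr S_d$, define
\begin{equation}\label{eq:g}
g=\sum_{j=1}^d\omega_j\phi_j^\circ,\qquad\text{so that}\qquad\bar\phi/n\le g\le N\bar\phi.
\end{equation}
Let $\mathscr C_{\bu}$ be the set of these densities. Our prior $\pi$ is obtained by normalizing the finite measure
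\begin{equation}\label{eq:prior}
\tilde\pi(\bu,d\omega)=e^{-ML^2}m^{-M}\;\Gamma(2d)\prod_{j=1}^d\omega_j\;e^{-a\,h(g,f_{u_1})}\,d\omega,\qquad a=n^{2/5}.
\end{equation}
Without the last factor, $M$ is geometric, the $u_i$ are uniform, and $\omega$ is Dirichlet$(2,\ldots,2)$. The last factor favors lists whose first entry fits $g$. It is strong enough to locate $u_1$, but too weak to move $T(g)$ on the scale $n^{-1/2}$. The prior does not depend on the data.

\subsection{Consistency of MHB and BMH}

For densities $q$ and $g$, let $U=(q-g)/(q+g)$. We have $(Q+G)U=0$ and
\begin{equation}\label{eq:U}
h^2(g,q)\le(Q-G)U=\int\frac{(q-g)^2}{q+g}\le2h^2(g,q),\qquad\text{so}\qquad QU\ge\tfrac12h^2(g,q).
\end{equation}

\begin{Lemma}\label{lem:emp}
Fix a density $q\ge\bar\phi/n$, a real function $\chi$ with $|\chi|\le1$, and $x>0$. With probability at least $1-e^{-x}$, for all $\bu$ and all $g\in\mathscr C_{\bu}$,
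\[
|(\Pn-Q)(\chi U)|\le\tfrac14h^2(g,q)+C\left\{h^2(g_0,q)+\frac{dL+x}n\right\}.
\]
\end{Lemma}

\begin{proof}
Write $r=h(g_0,q)$ and $h=h(g,q)$. By (\ref{eq:U}), $\|U\sqrt q\|\le\sqrt2h$, and hence $\|U\sqrt{g_0}\|\le\sqrt2h+r$. The Cauchy-Schwarz inequality gives $|(G_0-Q)(\chi U)|\le r(2\sqrt2h+r)$. For fixed $g$, Bernstein's inequality gives
\[
|(\Pn-G_0)(\chi U)|\le(\sqrt2h+r)\sqrt{2y/n}+y/n
\]
with probability at least $1-2e^{-y}$. The two bounds add up to at most $h^2/8+C(r^2+y/n)$.

For each $\bu$, take an $\ell_1$-net of $\mathscr S_d$ of mesh $1/(n^2N)$, with at most $(3n^2N)^d$ points. With $y=x+CdL$, the failure probabilities sum to at most $e^{-x}$ over all lists and net points. By (\ref{eq:g}), every $g$ has a net point $g'$ with $|g-g'|\le q/n$. The corresponding functions $U$ differ by at most $2/n$, and $h^2(g',q)\le2h^2+2/n$.
\end{proof}

The next lemma expresses that it costs little to put a new entry at the head of the list and to mix $g$ with a fixed density. It is modeled on the stick-breaking identity for the Dirichlet process \cite{Seth94}.

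\begin{Lemma}\label{lem:insert}
Fix $u\in\Theta_n$, $q\in\mathscr C_{(u)}$ and $t\in\{0,1/2\}$, and let $g_t=(1-t)g+tq$. For every sample,
\[
E\left[e^{-4(t+1/n)d+ah(g,f_{u_1})-ah(g_t,f_u)}\prod_{i=1}^n\frac{g_t}g(X_i)\;\middle|\;\Xn\right]\le e^{CL^2}.
\]
\end{Lemma}

\begin{proof}
Given $(\bu,\omega)$, let $\bu'=(u,u_1,\ldots,u_M)$ and $d'=d+2p$. For $y\in(0,1/(2pn))^{2p}$ with sum $\bar y$, let $\omega^y\in\mathscr S_{d'}$ put weights $y$ on the new bins and $(1-\bar y)\omega$ on the old ones. Set $\omega'=(1-t)\omega^y+tw$, where $w\in\mathscr S_{d'}$ is a fixed representation of $q$.

The map $(\omega,y)\mapsto\omega'$ is one-to-one, with Jacobian $(1-t)^{d'-1}(1-\bar y)^{d-1}$. Also $\Gamma(2d')\ge\Gamma(2d)$, and
\[
\prod_j\omega_j'\ge(1-t)^{d'}(1-\bar y)^d\prod_j\omega_j\prod_ly_l.
\]
The powers of $1-t$ and $1-\bar y$ multiply to at least $ce^{-4(t+1/n)d}$, and $\int\prod_ly_l\,dy\ge cn^{-4p}$. The density $g'$ of $(\bu',\omega')$ satisfies $g'\ge(1-1/n)g_t$, so (\ref{eq:dom}) applies. Restricting the marginal likelihood to the image of these maps, we obtain
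\[
\int\prod_ig(X_i)\,d\tilde\pi\ge\frac{ce^{-L^2}}{mn^{4p}}\int e^{-4(t+1/n)d+ah(g,f_{u_1})-ah(g_t,f_u)}\prod_ig_t(X_i)\,d\tilde\pi.
\]
Dividing by the left side proves the lemma.
\end{proof}

\begin{Theorem}\label{thm:conc}
Let $g_0$ be any density. Fix $u\in\Theta_n$ and $q\in\mathscr C_{(u)}$, and put
\[
\epsilon^2=h^2(g_0,q)+\{KL+L^2+ah(q,f_u)\}/n.
\]
With $\mathbf P$-probability at least $1-Cn^{-2}$,
\[
dL\le Cn\epsilon^2,\qquad h(g,g_0)\le C\epsilon,\qquad h(g,f_{u_1})\le h(g,f_u)+CL^2/a.
\]
\end{Theorem}

\begin{proof}
Part 1. Let $w$ represent $q$ for the list $(u)$. The set $(1-1/n)w+n^{-1}\mathscr S_{K+2p}$ has Dirichlet probability at least $n^{-2(K+2p)}$, and $g\ge(1-1/n)q$ on it. By (\ref{eq:dom}),
\begin{equation}\label{eq:denom}
\int\prod_i\frac gq(X_i)\,d\tilde\pi\ge e^{-Cn\epsilon^2}.
\end{equation}
Put $r=h(g_0,q)$ and $A=\{g_0>4q\}$, so that $G_0(A)\le4r^2$. Let $n_A$ be the number of observations in $A$; then $Ee^{n_A}\le e^{8nr^2}$. By (\ref{eq:g}),
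\[
\prod_i\frac gq(X_i)\le(nN)^{n_A}\prod_{X_i\notin A}\frac{g_0}q(X_i)\prod_{X_i\notin A}\frac g{g_0}(X_i).
\]
The last product has mean at most $(1+4r^2)^n$. The one before it has mean at most $(1+9r^2)^n$, because
\[
G_0(A)+\int_{A^c}\frac{g_0^2}q=1+\int_{A^c}\frac{(g_0-q)^2}q-\int_A(g_0-q)\le1+9r^2.
\]
The measure $e^{ML^2/2}\tilde\pi$ has bounded total mass. Apply Markov's inequality to $e^{n_A}$, to the product of the $g_0/q$, and to the integral of the last product against this measure. Together with (\ref{eq:denom}), this gives $E[e^{ML^2/2}\mid\Xn]\le e^{CLn\epsilon^2}$ outside an event of probability $3n^{-2}$. A further use of Markov's inequality gives $ML\le Cn\epsilon^2$, and hence the first bound.

Part 2. By Lemma \ref{lem:insert} with $t=1/2$, with posterior probability at least $1-n^{-2}$,
\[
n\Pn\log(g_{1/2}/g)\le CL^2+4d+ah(g,q)+ah(q,f_u).
\]
Now $\log(g_{1/2}/g)\ge1-g/g_{1/2}=U$. By (\ref{eq:U}), Part 1 and Lemma \ref{lem:emp} with $\chi=1$ and $x=2L$, it follows that
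\[
\tfrac14nh^2(g,q)\le Cn\epsilon^2+ah(g,q).
\]
Since $a\le\sqrt n$, we get $h(g,q)\le C\epsilon$, and hence the second bound.

Part 3. As $\epsilon$ is bounded, Part 1 gives $d\le Cn$. Markov's inequality in Lemma \ref{lem:insert} with $t=0$ now gives the third bound.
\end{proof}

In particular, suppose that $KL=o(n)$ and that histograms on the chosen partitions approximate a fixed density $g_0$. Then the posterior is Hellinger consistent at $g_0$, and MHB and BMH are consistent for $T(g_0)$ whenever that value is unique.

\section{Efficiency}

In this section $g_0$ tends in Hellinger distance to a regular density $g_\infty$. We write
\[
\theta_0=T(g_\infty),\qquad\theta_n=T(g_0),\qquad I=I_{\theta_0},\qquad V=(4H)^{-1}I(4H)^{-1}.
\]
Thus $V=I^{-1}$ when $g_\infty=f_{\theta_0}$. We first work under a general condition, which says that the selected bins can approximate both $g_0$ and the direction in which $T$ changes fastest. The theorems are then proved by verifying it.

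\begin{description}
\item[A3] There are sequences $\lambda\in[c,Cn^{1/6}]$, $\rho=(\sqrt n\lambda)^{-1/2}$ and $\delta=o(\rho)$, and nonrandom sets of lists $\mathscr U_n$ with $\mathbf P(\bu\notin\mathscr U_n)=O(n^{-2})$, with the following property. For each $\bu\in\mathscr U_n$ there are $w\in\mathscr S_d$ and $v_1,\ldots,v_d\in\mathbb R^p$, with $\sum_jv_j=0$ and $|v_j|\le C\lambda w_j$, such that
\[
q=\sum_jw_j\phi_j^\circ\qquad\text{and}\qquad\psi=\frac1q\sum_jv_j\phi_j^\circ
\]
depend on $\bu$ only through $u_1$ and satisfy
\begin{equation}\label{eq:A3}
h^2(g_0,q)+dL/n\le\delta^2,\qquad\|\psi\sqrt q-2\dot s_{\theta_n}\|\le C\lambda\rho.
\end{equation}
\end{description}

Under A3 we have $Q\psi=0$, $|\psi|\le C\lambda$ and $\lambda\rho\le Cn^{-1/6}$. Also $\|\psi\sqrt{g_0}-2\dot s_{\theta_n}\|\le C\lambda\rho$, and $\Sigma=Q\psi\psi^\top\to I$ uniformly on $\mathscr U_n$.

There are at most $m$ pairs $(q,\psi)$. Fix one of the functions $\psi$ and call it $\psi^0$. Let $\Omega_n$ be the event on which the following two statements hold. First, the bound of Lemma \ref{lem:emp} holds with $x=CL$ for every pair, both for $\chi=1$ and for the coordinates of $\psi/(C\lambda)$. Second,
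\begin{equation}\label{eq:equi}
\max_\psi|\Gn(\psi-\psi^0)|\le C(\lambda\rho\sqrt L+\lambda L/\sqrt n)=o(1).
\end{equation}
Since $\|(\psi-\psi^0)\sqrt{g_0}\|\le C\lambda\rho$, Bernstein's inequality and a union bound show that $\Omega_n$ has probability tending to one.

\subsection{Asymptotic Normality of MHB}

Given $\bu$, the posterior density of $\omega$ is proportional to $e^\Lambda$, where
\[
\Lambda(\omega)=n\Pn\log g+\sum_j\log\omega_j-ah(g,f_{u_1}).
\]
By (\ref{eq:g}), $\sqrt g$ is a continuously differentiable $L_2(\mu)$-valued function of $\omega$ with bounded derivative. Hence $e^\Lambda$ is Lipschitz and vanishes on the boundary of $\mathscr S_d$, so integration by parts produces no boundary terms. Write $E_{\bu}$ for expectation under this conditional posterior, and put
\[
\nabla_v=\sum_jv_j\frac\partial{\partial\omega_j},\qquad J=\sum_j\frac{w_j}{\omega_j},\qquad Z=\sqrt n(G-\Pn)\psi.
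\]

\begin{Lemma}\label{lem:ibp}
Under A3, uniformly over samples in $\Omega_n$ and lists in $\mathscr U_n$,
\begin{gather}
E_{\bu}[J+nh^2(g,q)]\le Cn\delta^2,\label{eq:J}\\
E_{\bu}|n^{-1/2}\nabla_v\Lambda+Z|\to0,\qquad E_{\bu}Z\to0.\label{eq:score}
\end{gather}
\end{Lemma}

\begin{proof}
Write $h=h(g,q)$ and $R=q/g$. We have $\max(R,1)\le J$, and
\[
R-1=2U+W,\qquad W=\frac{(q-g)^2}{g(q+g)}\ge0,\qquad GW\le2h^2.
\]
Let $\partial$ denote differentiation along the vector field $w-\omega$, so that $\partial g=q-g$. This field has divergence $-(d-1)$ on the simplex. Therefore
\begin{equation}\label{eq:ibp}
d-1=E_{\bu}\,\partial\Lambda=E_{\bu}\big[2n\Pn U+n\Pn W+J-d-a\,\partial h(g,f_{u_1})\big].
\end{equation}
On $\Omega_n$, (\ref{eq:U}) gives $\Pn U\ge h^2/4-C\delta^2$. Since $a^2\le n/2$,
\[
a|\partial h(g,f_{u_1})|\le a\left\|\frac{q-g}{2\sqrt g}\right\|\le a\sqrt J\,h\le\frac J2+\frac{nh^2}4.
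\]
Substituting these two bounds in (\ref{eq:ibp}) gives
\begin{equation}\label{eq:three}
E_{\bu}\left[\tfrac14nh^2+n\Pn W+\tfrac12J\right]\le2d+Cn\delta^2\le Cn\delta^2.
\end{equation}
All three terms on the left are nonnegative, so (\ref{eq:J}) follows.

Next, $\nabla_vg=q\psi$ and $G[\psi(R-1)]=-G\psi$. Hence
\[
\frac{\nabla_v\Lambda}{\sqrt n}+Z=\sqrt n(\Pn-G)[\psi(2U+W)]+\frac1{\sqrt n}\sum_j\frac{v_j}{\omega_j}-\frac a{\sqrt n}\nabla_vh(g,f_{u_1}).
\]
On $\Omega_n$ we have $|(\Pn-Q)(\psi U)|\le C\lambda(h^2+\delta^2)$, and (\ref{eq:U}) gives $|(Q-G)(\psi U)|\le C\lambda h^2$. The first two terms on the right are thus bounded in norm by $C\sqrt n\lambda(h^2+\delta^2+\Pn W+J/n)$. By (\ref{eq:three}), the mean of this bound is at most $C\sqrt n\lambda\delta^2=C\delta^2/\rho^2\to0$.

For the last term, $|\nabla_vh(g,f_{u_1})|\le\|q\psi/\sqrt g\|$, and
\begin{equation}\label{eq:tangent}
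\left\|\frac{q\psi}{\sqrt g}-\psi\sqrt q\right\|=\|\psi\sqrt R(\sqrt q-\sqrt g)\|\le C\lambda\sqrt J\,h\le C\,\frac{J+nh^2}{n\rho^2}.
\end{equation}
Its mean norm is therefore $O(a/\sqrt n)=o(1)$. This proves the first part of (\ref{eq:score}). The second part follows because $E_{\bu}\nabla_v\Lambda=0$.
\end{proof}

We now relate $T$ to the linear functional $G\psi$. Put $S(g)=4\sqrt n\int\dot s_{\theta_n}(\sqrt g-\sqrt{g_0})$. For any density $g$,
\[
\sqrt n(G-G_0)\psi-S(g)=\sqrt n\int\{\psi(\sqrt g+\sqrt{g_0})-4\dot s_{\theta_n}\}(\sqrt g-\sqrt{g_0}).
\]
The function in braces has norm at most $C\lambda\{\rho+h(g,g_0)\}$. Since $\sqrt n\lambda=\rho^{-2}$,
\begin{equation}\label{eq:lin}
|\sqrt n(G-G_0)\psi-S(g)|\le C\left\{\frac{h(g,g_0)}\rho+\frac{h^2(g,g_0)}{\rho^2}\right\}.
\end{equation}

\begin{Lemma}\label{lem:MHB}
Under A3, $\sqrt n(\hat\theta-\theta_n)=(4H)^{-1}\Gn\psi^0+o_p(1)$, and this converges in distribution to $\mathcal N(0,V)$.
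\end{Lemma}

\begin{proof}
On $\Omega_n$ and for $\bu\in\mathscr U_n$, (\ref{eq:J}) gives $E_{\bu}h^2(g,g_0)\le C\delta^2$. Apply (\ref{eq:lin}) to both $\psi$ and $\psi^0$, and then use (\ref{eq:score}) and (\ref{eq:equi}). Uniformly in $\bu$,
\[
E_{\bu}\sqrt n(G-G_0)\psi^0=E_{\bu}Z+\Gn\psi+o(1)=\Gn\psi^0+o(1).
\]
The remaining lists have posterior probability $O_p(n^{-2})$, and $\sqrt n|\psi^0|\le Cn$. Averaging over $\bu$ therefore gives $\sqrt n(G_n^*-G_0)\psi^0=\Gn\psi^0+o_p(1)$. By convexity of $h^2$ we also have $h(g_n^*,g_0)=o_p(\rho)$. So (\ref{eq:lin}) yields $S(g_n^*)=\Gn\psi^0+o_p(1)$.

Since $\psi^0\sqrt{g_0}\to2\dot s_{\theta_0}$ in $L_2(\mu)$ and $\int\dot s_{\theta_0}\sqrt{g_\infty}=0$, the covariance of $\psi^0$ under $G_0$ tends to $I$. As $\sup|\psi^0|=o(\sqrt n)$, Lindeberg's theorem shows that $\Gn\psi^0$ converges to $\mathcal N(0,I)$. Now apply (\ref{eq:Texp}).
\end{proof}

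\subsection{Bernstein-von Mises Theorem for BMH}

We use Pisier's inequality \cite{Pisier86}; see also \cite{BV24}. If $Y$ is standard normal in $\mathbb R^p$ and $\Phi$ is a real Lipschitz function, then
\begin{equation}\label{eq:pisier}
E|\Phi(Y)-E\Phi(Y)|\le\sqrt{\pi/2}\;E|\nabla\Phi(Y)|.
\end{equation}

\begin{Lemma}\label{lem:BvM}
Under A3, the posterior law of $\sqrt n(T(g)-\hat\theta)$ converges to $\mathcal N(0,V)$ in total variation, in probability.
\end{Lemma}

\begin{proof}
Let $\Psi=4H\sqrt n(T(g)-\hat\theta)$. Fix a sequence of lists in $\mathscr U_n$ and a sequence of samples in $\Omega_n$ along which
\begin{equation}\label{eq:seq}
\Gn\psi^0=O(1),\qquad4H\sqrt n(\hat\theta-\theta_n)-\Gn\psi^0\to0.
\end{equation}
By Lemma \ref{lem:MHB} and convexity of total variation, it suffices to show along every such sequence that the posterior law of $\Psi$ given $\bu$ tends to $\mathcal N(0,I)$ in total variation.

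\emph{Step 1: the law of $Z$.} The function $Z$ is affine in $\omega$. Adding $n^{-1/2}v_j^\top\Sigma^{-1}z$ to each $\omega_j$ changes $g$ by $n^{-1/2}q\psi^\top\Sigma^{-1}z$, and changes $Z$ by $z$. We may therefore use affine coordinates $(z,\zeta)$ on the hyperplane $\sum_j\omega_j=1$, given by
\[
\omega_j=\zeta_j+n^{-1/2}v_j^\top\Sigma^{-1}z,\qquad z=Z(\omega),\qquad Z(\zeta)=0.
\]
The conditional density $\gamma_\zeta$ of $z$ given $\zeta$ is Lipschitz with compact support, and $\nabla\log\gamma_\zeta=n^{-1/2}\Sigma^{-1}\nabla_v\Lambda$ where it is positive. Let $\varphi_\Sigma$ be the $\mathcal N(0,\Sigma)$ density. Applying (\ref{eq:pisier}) to $\gamma_\zeta/\varphi_\Sigma$, after a linear change of variable, gives
\[
\int|\gamma_\zeta-\varphi_\Sigma|\,dz\le C\int|\nabla\log\gamma_\zeta(z)+\Sigma^{-1}z|\,\gamma_\zeta(z)\,dz.
\]
The mean of the right side tends to zero by (\ref{eq:score}). Using also (\ref{eq:J}) and Markov's inequality, we find sets of $\zeta$, of probability tending to one, on which uniformly
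\begin{equation}\label{eq:zeta}
\int|\gamma_\zeta-\varphi_I|\,dz\to0,\qquad E_{\bu}[J+nh^2(g,q)\mid\zeta]=o(n\rho^2).
\end{equation}
It suffices to treat an arbitrary sequence of such $\zeta$. From now on $\omega$, $g=g_z$, $J$ and $\Psi$ are functions of $z$.

\emph{Step 2: bounds for all bounded $z$.} By (\ref{eq:zeta}) there is a point $z_1$ with $|z_1|\le1$ at which $\omega$ is in the open simplex and $J+nh^2(g,q)=o(n\rho^2)$. Uniformly for $z$ in any fixed ball,
\[
\left|\frac{\omega_j(z)}{\omega_j(z_1)}-1\right|\le\frac{C\lambda}{\sqrt n}J(z_1)=\frac{CJ(z_1)}{n\rho^2}\to0.
\]
So $\omega(z)$ is in the open simplex and $J(z)\le2J(z_1)$. By (\ref{eq:tangent}) at $z_1$,
\[
h(g_z,g_{z_1})\le\|(g_z-g_{z_1})/\sqrt{g_{z_1}}\|=O(n^{-1/2}).
\]
Since $n\rho^2\to\infty$, we conclude that $J(z)+nh^2(g_z,q)=o(n\rho^2)$ uniformly on the ball.

\emph{Step 3: from $Z$ to $T$.} All limits in this step are uniform on balls. Step 2 gives $h(g_z,g_0)=o(\rho)$. By (\ref{eq:lin}) and (\ref{eq:equi}), $S(g_z)=z+\Gn\psi^0+o(1)$. Then (\ref{eq:Texp}) and (\ref{eq:seq}) give $\Psi(z)=z+o(1)$. By (\ref{eq:tangent}) and (\ref{eq:A3}),
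\[
\sqrt n\,\frac{\partial\sqrt{g_z}}{\partial z^\top}=\frac{q\psi^\top\Sigma^{-1}}{2\sqrt{g_z}}\to\dot s_{\theta_0}^\top I^{-1}\quad\text{in }L_2(\mu).
\]
By Lemma \ref{lem:T}, the Jacobian matrix of $\Psi$ tends to $4\int\dot s_{\theta_0}\dot s_{\theta_0}^\top I^{-1}$, which is the identity.

Thus, on each open ball, $\Psi$ is eventually a diffeomorphism onto its image, and it tends to the identity together with its derivative. By change of variables, the image under $\Psi$ of $\varphi_I$ restricted to the ball has a density that converges to $\varphi_I$ at each point of the ball. By Scheff\'e's lemma, this image converges in total variation to the same restriction. Letting the radius grow and using (\ref{eq:zeta}) completes the proof.
\end{proof}

We can now state the main result. Its condition on $K$ holds for every family and every $\theta_0$ if $K=O(n^{1/3}/\log^2n)$. When the score at $\theta_0$ is bounded, it also holds for the choice $K\asymp n^{1/2}/\log^2n$ made in \cite{WH18}.

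\begin{Theorem}\label{thm:main}
Assume A1 and A2, and let $\theta_0$ be an interior point of $\Theta$. Let the prior be (\ref{eq:prior}), with $K\log n=o(n\rho_n^2(\theta_0))$. For every sequence of densities $g_0$ with
\[
h(g_0,f_{\theta_0})=o(\rho_n(\theta_0)),
\]
the sequence $\sqrt n\{\hat\theta-T(g_0)\}$ converges in distribution to $\mathcal N(0,I_{\theta_0}^{-1})$, and
\[
\sup_B\left|\pi(T(g)\in B\mid\Xn)-\mathcal N\big(\hat\theta,\,n^{-1}I_{\theta_0}^{-1}\big)(B)\right|\to0
\]
in probability, where $B$ ranges over the Borel sets. If $g_0=f_{\theta_0}$, then $\sqrt n(\hat\theta-\theta_0)=I_{\theta_0}^{-1}\Gn\dot\ell_{\theta_0}+o_p(1)$.
\end{Theorem}

\begin{proof}
We verify A3 with $g_\infty=f_{\theta_0}$, $\lambda=\lambda_n(\theta_0)$ and $\rho=\rho_n(\theta_0)$. Since $\rho\ge cn^{-1/3}$,
\[
\delta_0=h(g_0,f_{\theta_0})+\sqrt{(KL+L^2)/n}+L^2/a=o(\rho).
\]
Apply Theorem \ref{thm:conc} with $u$ a grid point nearest to $\theta_0$ and with the density $f_u^\circ$. With $\mathbf P$-probability $1-O(n^{-2})$, we have $dL/n\le C\delta_0^2$ and
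\[
h(f_{u_1},f_{\theta_0})\le h(g,f_u)+CL^2/a+h(g,f_{\theta_0})\le C\delta_0.
\]
We may therefore take $\mathscr U_n=\{\bu:dL/n+|u_1-\theta_0|^2\le C\delta_0^2\}$.

For $\bu\in\mathscr U_n$, let $w_j=1/(2p)$ on the model bins of the first entry $u_1$. On its bin with index $i$ and sign $\pm$, let $v_j=\pm\lambda_n(u_1)\be_i$. Set all other $w_j$ and $v_j$ to zero. Then $\sum_jv_j=0$, and $|v_j|\le8p\lambda w_j$ by Lemma \ref{lem:tail}(ii). With $f'=(1-1/n)f_{u_1}$, we have
\[
q=f_{u_1}^\circ=f'+\bar\phi/n,\qquad q\psi=f'\psi_{u_1}.
\]
The first part of (\ref{eq:A3}) holds with $\delta=C\delta_0$. Since $|f'/\sqrt q-\sqrt{f'}|\le\sqrt{q-f'}$,
\begin{equation}\label{eq:floor}
\|\psi\sqrt q-\psi_{u_1}s_{u_1}\|\le C\lambda/\sqrt n.
\end{equation}
By (\ref{eq:clip}) and Lemma \ref{lem:tail}(ii), $\|\psi_{u_1}s_{u_1}-2\dot s_{u_1}\|\le2\lambda\rho$. By (\ref{eq:Tlip}), $\|\dot s_{u_1}-\dot s_{\theta_n}\|\le C\delta_0$. These three bounds give the second part of (\ref{eq:A3}), so Lemmas \ref{lem:MHB} and \ref{lem:BvM} apply.

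If $g_0=f_{\theta_0}$, then $F_{\theta_0}|\psi^0-\dot\ell_{\theta_0}|^2\to0$, which gives the last claim.
\end{proof}

Because the sequence $g_0$ is arbitrary, the convergence is uniform over Hellinger balls of any radius $o(\rho_n(\theta_0))$. Equal-tailed credible intervals for the coordinates of $T(g_0)$ thus have asymptotically nominal coverage, uniformly over these balls.

The same prior also handles smooth densities at a fixed distance from the model. Here the histogram bins supply the required direction.

\begin{Theorem}\label{thm:off}
Assume A1 and A2. Let $\mu$ be Lebesgue measure on $[0,1]$, divided into $K\asymp n^{1/2}/\log^2n$ equal intervals. Let $g_\infty$ be regular and bounded away from zero. Suppose that $g_\infty$ and $\psi_\infty=2\dot s_{T(g_\infty)}/\sqrt{g_\infty}$ are $\beta$-H\"older for some $\beta\in(1/2,1]$. Then the conclusions of Lemmas \ref{lem:MHB} and \ref{lem:BvM} hold for every sequence of densities with $h(g_0,g_\infty)=o(n^{-1/4})$.
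\end{Theorem}

\begin{proof}
Take $\lambda=1$ and $\rho=n^{-1/4}$. On the histogram bins put $w_j=G_\infty(B_j)$ and $v_j=\int_{B_j}\psi_\infty g_\infty$, and put zero elsewhere. Then $|v_j|\le Cw_j$ and $\sum_jv_j=2\int\dot s_{\theta_0}\sqrt{g_\infty}=0$.

Let $b$ be the histogram with weights $w$, and let $\bar\psi=v_j/w_j$ on $B_j$. We have $q=b^\circ$ and $q\psi=(1-1/n)b\bar\psi$. The H\"older conditions give
\[
h(b,g_\infty)+\|\bar\psi\sqrt b-2\dot s_{\theta_0}\|\le CK^{-\beta}=o(\rho).
\]
As in (\ref{eq:floor}), $\|\psi\sqrt q-\bar\psi\sqrt b\|\le C/\sqrt n$. By Lemma \ref{lem:T}, $|\theta_n-\theta_0|=o(\rho)$. Finally $KL+L^2+a=o(\sqrt n)$, so Theorem \ref{thm:conc}, with this $q$ and any $u$, has $\epsilon=o(\rho)$. Hence A3 holds with $\mathscr U_n=\{\bu:dL\le Cn\epsilon^2\}$.
\end{proof}

\section{Robustness Properties}

Outside the balls of Theorem \ref{thm:main}, the error of BMH grows at most linearly with the distance from the model.

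\begin{Theorem}\label{thm:rate}
Let the family, $\theta_0$ and the prior be as in Theorem \ref{thm:main}. For every sequence of densities $g_0$,
\[
|T(g)-\theta_0|=O_{\mathbf P}\big(h(g_0,f_{\theta_0})+n^{-1/2}\big).
\]
\end{Theorem}

\begin{proof}
Let $r=h(g_0,f_{\theta_0})$. Along those $n$ for which $nr^2\ge KL+L^2$, Theorem \ref{thm:conc} with $q=f_u^\circ$ and $u$ nearest to $\theta_0$ gives $h(g,f_{\theta_0})=O_{\mathbf P}(r)$. The claim then follows from (\ref{eq:Tlip}). Along the other $n$ we have $r=o(\rho_n(\theta_0))$. Theorem \ref{thm:main} gives $T(g)-T(g_0)=O_{\mathbf P}(n^{-1/2})$, and $|T(g_0)-\theta_0|\le Cr$ by (\ref{eq:Tlip}).
\end{proof}

We next show that the radius in Theorem \ref{thm:main} cannot be improved by any method. Gross errors that are spread over the tail of the score move $T$. The same errors packed into narrow spikes do not, and a sample cannot tell the two cases apart. Random perturbations on a fine scale are a standard tool for lower bounds on functionals; see \cite{RB90}.

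\begin{Theorem}\label{thm:lower}
Assume A1 and A2, let $\mu$ be atomless, and let $\theta_0$ be interior. Let $\mathscr B_n$ be the set of densities within Hellinger distance $r_n$ of $f_{\theta_0}$, and let $\tilde\theta_n$ be any estimators.
\begin{itemize}
\item[1.] If $\sqrt n\{\tilde\theta_n-T(g_0)\}$ converges to one and the same law for all sequences $g_0\in\mathscr B_n$, then $r_n=o(\rho_n(\theta_0))$.
\item[2.] If $\sqrt n\{\tilde\theta_n-T(g_0)\}=O_p(1)$ for all sequences $g_0\in\mathscr B_n$, then $r_n=O(\rho_n(\theta_0))$.
\end{itemize}
\end{Theorem}

\begin{proof}
We drop $\theta_0$ and $n$ from $f,s,\dot\ell,\lambda$ and $\rho$. Suppose that the conclusion fails. Along a subsequence we can then choose $\kappa=\kappa_n$ with $2\kappa\rho\le r_n$ and $\kappa\rho\to0$, where $\kappa$ is a positive constant in part 1 and $\kappa\to\infty$ in part 2.

The $2p$ sets $A=\{\be^\top\dot\ell\ge|\dot\ell|/\sqrt p\}$, $\be\in\{\pm\be_i\}$, cover $\mathcal X$. By (\ref{eq:rho}), for one of them the function $b=\Ind_A(|\dot\ell|-\lambda)_+/\lambda$ satisfies $\rho^2/(2p)\le Fb^2\le\rho^2$. Define
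\[
g_1=\frac{f(1+\kappa^2b^2)}{1+\kappa^2Fb^2}=(1-\alpha)f+\alpha k,\qquad k=\frac{fb^2}{Fb^2},\qquad\alpha\le\kappa^2\rho^2.
\]
Every density of the form $(1-\alpha)f+\alpha k'$ is within $\sqrt{2\alpha}$ of $f$, and so belongs to $\mathscr B_n$. Where $b>0$ we have $\be^\top\dot\ell\ge\lambda(1+b)/\sqrt p$. Using $F\dot\ell=0$ and $\lambda\rho^2=n^{-1/2}$, we get
\begin{align*}
\be^\top\int\dot s(\sqrt{g_1}-s)&=\frac{\sqrt{1-\alpha}}2F\left[\be^\top\dot\ell\,\big(\sqrt{1+\kappa^2b^2}-1\big)\right]\\
&\ge c\lambda F\left[\frac{(1+b)\kappa^2b^2}{2+\kappa b}\right]\ge\frac{c\min(\kappa,\kappa^2)}{\sqrt n}.
\end{align*}
By (\ref{eq:Texp}),
\begin{equation}\label{eq:gap}
\sqrt n\,|T(g_1)-\theta_0|\ge c\min(\kappa,\kappa^2).
\end{equation}

Partition $\mathcal X$ into sets $A_{ij}$, $1\le i,j\le l$, each of probability $l^{-2}$ under $k$. For $\sigma\in\{1,\ldots,l\}^l$, let
\[
A_\sigma=\bigcup_iA_{i\sigma_i},\qquad k_\sigma=lk\Ind_{A_\sigma},\qquad g_\sigma=(1-\alpha)f+\alpha k_\sigma.
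\]
Draw $\sigma$ uniformly and then $n$ observations from $g_\sigma$. This sample can be coupled with a sample from $g_1$ so that the two agree unless two gross errors fall in the same row $i$. Their laws are therefore within $n^2/l$ in total variation. Also,
\[
\left|\int\dot s(\sqrt{g_\sigma}-s)\right|=\left|\int\dot s\,(\sqrt{g_\sigma}-\sqrt{1-\alpha}\,s)\right|\le\int|\dot s|\sqrt{k_\sigma}\le\|\dot s\,\Ind_{A_\sigma\cap\{k>0\}}\|.
\]
Since $\int_{A_\sigma}k=1/l$, absolute continuity shows that the right side tends to zero as $l\to\infty$, uniformly in $\sigma$. For each $n$, choose $l$ so large that it and $n^2/l$ are both at most $1/n$. By (\ref{eq:Texp}), $\max_\sigma|T(g_\sigma)-\theta_0|=O(1/n)$.

In part 1, convergence along all sequences is uniform over $\mathscr B_n$. Hence $\sqrt n(\tilde\theta_n-\theta_0)$ has the common limit law under the mixture over $\sigma$, and so also under $g_1$. But $\sqrt n\{\tilde\theta_n-T(g_1)\}$ has the same limit under $g_1$. This forces $\sqrt n\{T(g_1)-\theta_0\}\to0$, contrary to (\ref{eq:gap}). In part 2 the same argument shows that $\sqrt n\{T(g_1)-\theta_0\}$ is bounded, which again contradicts (\ref{eq:gap}).
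\end{proof}

\section{Demonstration}

We illustrate the results in two ways. First, solving (\ref{eq:rho}) gives the exact order of the radius for some standard families, on compact parameter sets. Only the first row of the table has a bounded influence function.

\begin{center}
\begin{tabular}{|l|c|c|}
\hline
Family & $\lambda_n$ & $\rho_n$\\\hline
Bounded score, such as Cauchy location & $1$ & $n^{-1/4}$\\
Normal mean, in any dimension & $(\log n)^{1/2}$ & $(n\log n)^{-1/4}$\\
Normal mean and covariance, in any dimension & $\log n$ & $n^{-1/4}(\log n)^{-1/2}$\\
Gamma location, with known shape $\nu>4$ & $n^{1/(2\nu-2)}$ & $n^{-\nu/(4\nu-4)}$\\\hline
\end{tabular}
\end{center}

In the last row the support moves with the parameter, and $\tau_\theta^2(\lambda)\asymp\lambda^{2-\nu}$ for large $\lambda$. Letting $\nu\downarrow4$ shows that the exponent $1/3$ in Lemma \ref{lem:tail} cannot be lowered.

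Second, we show that the histogram bins alone do not suffice. On $[0,1]$, let $\chi=\Ind_{[0,1/2)}-\Ind_{[1/2,1]}$ and
\[
f_0(x)=1+\frac18\Ind_{[0,1/2]}(x)\sum_{l\ge1}2^{-l/2}\sin(2^{l+1}\pi x),\qquad f_\theta=f_0(1+\theta\chi),\quad|\theta|\le\tfrac12.
\]
The density $f_0$ is $1/2$-H\"older and lies between $1/2$ and $2$. Conditions A1 and A2 hold, and the score is bounded. Let $g_0=f_0$. Use a plain Dirichlet histogram prior with bounded parameters and $K\asymp n^{1/2}/\log^2n$ equal bins, where $K$ is a power of two. We have the identity
\[
4\int\dot s_0(\sqrt g-s_0)=G\chi-\int_0^{1/2}(\sqrt g-s_0)^2+\int_{1/2}^1(\sqrt g-1)^2.
\]
By conjugacy, $\{\omega_j-F_0(B_j)\}^2$ has $\mathbf P$-mean $O(1/(nK))$, and $G\chi=O_{\mathbf P}(n^{-1/2})$. Hence $h(g,f_0)\to0$ in probability, and the last integral is $O_{\mathbf P}(K/n)$.

The middle integral is at least $\frac19\int_0^{1/2}\{\min(g,2)-f_0\}^2\ge c/K$. Indeed, on $[0,1/2]$ the function $\sin(2\pi Kx)$ is orthogonal to every histogram and to the other terms of $f_0$. By (\ref{eq:Texp}), $\sqrt n\,T(g)\to-\infty$ in probability, so the efficient BvM theorem fails. With the same $K$ and the prior (\ref{eq:prior}), Theorem \ref{thm:main} applies throughout every ball of radius $o(n^{-1/4})$ around $f_0$.

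\section{Discussion}

The smoothness condition in \cite{WH18} comes from approximating the model by histograms. Once the prior contains bins derived from the model, smoothness, dimension and support play no role. What remains is the tail of the score, which determines through (\ref{eq:rho}) the largest Hellinger neighborhood on which efficient inference about $T$ is possible. BMH is valid on all smaller orders of radius, with the ordinary likelihood and no correction of the posterior.

The results have limits. The prior depends on $n$ and on the family, and A2 requires continuity of the second derivative, which is slightly more than the expansions assumed in \cite{WH18}. For a fixed proportion of arbitrary gross errors, Theorem \ref{thm:rate} bounds the error but gives no normal limit. We have not studied computation or the choice of the constants in (\ref{eq:prior}). Extensions to other disparities, and to parameters of growing dimension, remain to be examined.

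\end{document}
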